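\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ssp}{\sigma_{\mathrm{sp}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Least entropy production and pseudospectrum in the linearized stochastic Amari model on a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy production of a neural field depends on a noise covariance which the deterministic model does not prescribe. We ask how much irreversibility survives the best choice of this covariance, when the ratio of its largest to its smallest eigenvalue is at most $K$. We consider the linearized Amari model on $n$ sites, with additive Gaussian noise white in time and with any uniformly bounded, uniformly negative definite drift. We show that the least entropy production equals the known sum over the eigenvalues of the drift plus an explicit integral over its $K^{-1/2}$-pseudospectrum. The error per site vanishes, slowly, as $K\to\infty$, uniformly in $n$ and in the connectivity. A covariance given in closed form attains this value within the same error. For translation invariant couplings of finite range in an open cube, it follows that the entropy production density cannot be brought below its periodic value unless $K$ is exponential in the side of the cube. For open chains we compute the exact trade-off in the exponential regime.
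\end{abstract}

\maketitle

\section{Neural dynamics irreversibility and the choice of the noise}
\label{sec:intro}

Neural field equations, such as the one of Amari~\cite{Amari}, describe cortical activity deterministically, while the usual measure of irreversibility, the entropy production rate $\sigma$ of Lebowitz and Spohn~\cite{LS}, is defined for a stochastic process. A noise has to be supplied before $\sigma$ can be computed. Lucente, Gradenigo and Salasnich~\cite{LGS} stress that this step is partly arbitrary, and compute $\sigma$ for the linearized Amari model with a general noise covariance. The result does depend on the covariance, with a remarkable exception. They model a piece of bulk tissue as a periodic, translation invariant system, and there the noise drops out:
\begin{equation}
\sigma=\sum_{\bf k}F(\lambda_{\bf k}),\qquad F(z)=\frac{(\im z)^2}{|\re z|},
\label{eq:LGS}
\end{equation}
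where $\lambda_{\bf k}$ are the Fourier eigenvalues of the drift.

Equation~\eqref{eq:LGS} suggests that a definite amount of irreversibility is imposed by the synapses alone. Yet this amount seems to be fragile. In a ring where each site drives only the next one, Eq.~\eqref{eq:LGS} is extensive. If one synapse is cut, all the eigenvalues become real, and a noise whose intensity grows fast enough along the chain makes $\sigma$ as small as one likes. Such a noise is enormously stronger at one end than at the other. It is then natural to ask the following question. \emph{Given the connectivity, what is the least entropy production among all noises whose strongest component exceeds the weakest by at most a factor $K$?} We call $K$ the contrast of the noise. We answer this question to leading order in the number of sites, for large $K$ and for any bounded, negative definite drift on a finite lattice.

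The paper proceeds as follows. Section~\ref{sec:known} recalls what is known. In Sec.~\ref{sec:model} we specify the model and state the main result, Theorem~1. Its lower bound is proved in Sec.~\ref{sec:lower} and its upper bound in Sec.~\ref{sec:upper}. In Sec.~\ref{sec:bulk} we return to translation invariant couplings, now with open boundaries, and find when Eq.~\eqref{eq:LGS} is the least possible value and, for chains, what replaces it otherwise. Section~\ref{sec:concl} contains the conclusions.

\section{Entropy production and non-normality in linear systems}
\label{sec:known}

The entropy production of a linear Langevin equation is not determined by the eigenvalues $\lambda_j$ of its drift. Godr\`eche and Luck~\cite{GL} expressed it through eigenvalues and eigenvectors, and Fyodorov \emph{et al.}~\cite{FGNT} showed that it is enhanced when the eigenvectors are not orthogonal. The work closest to ours is that of Nagayama, Kolchinsky and Ito~\cite{NKI}, who split $\sigma$ into an oscillatory part and a nonnegative part due to non-normality. The resulting bound,
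\begin{equation}
\sigma\ \ge\ \ssp=\sum_j F(\lambda_j),
\label{eq:NKI}
\end{equation}
holds for every noise. It can miss all of the entropy production. The open directed chain with coupling $g<1$ has $\ssp=0$, whereas with spatially white noise it produces $1-\sqrt{1-g^2}$ per site~\cite{GL}. The same value occurs in other deep acyclic networks~\cite{CGN}, and dissipation in open nonreciprocal chains is studied in Ref.~\cite{PG}. Our result determines, up to a small error per site, how much of the non-normal part is unavoidable at a given contrast. We are not aware of an earlier treatment of this question.

Several ideas come from matrix analysis. Changing the noise amounts to a similarity transformation of the drift, so that Eq.~\eqref{eq:NKI} is related to Mirsky's theorem~\cite{Mirsky}: the infimum of the squared Frobenius norm over a similarity class is $\sum_j|\lambda_j|^2$. That a condition number $1/\eps$ can be traded for a perturbation of size $\eps$ is the content of Davies' conjecture, proved with dimension-dependent constants by Banks \emph{et al.}~\cite{BKMS}. This suggests a role for the $\eps$-pseudospectrum~\cite{TE}, the set of $z$ at which the drift minus $z$ has a singular value below $\eps$. Here, however, we need estimates which do not deteriorate with the dimension. We obtain them with two tools from the theory of the Brown measure, random regularization~\cite{Sniady} and regularized determinants~\cite{BSS}.

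\section{Linearized stochastic Amari model: noise of bounded contrast}
\label{sec:model}

We sample the fluctuation $\eta$ of the activity around a homogeneous state $u_0$ on $n$ sites. It obeys
\begin{equation}
\dot\eta=\Lambda\eta+\xi,\qquad \Lambda=\frac{-1+f'[u_0]\,W}{\tau},\qquad
\langle\xi(t)\xi(t')^T\rangle=\Gamma\,\delta(t-t'),
\end{equation}
where $W$ is the real matrix of synaptic weights, $f'[u_0]$ is the gain, $\tau$ is the relaxation time, and $\xi$ is Gaussian with real positive definite covariance $\Gamma$. The stationary entropy production rate and covariance are~\cite{LGS,GL}
\begin{equation}
\sigma(\Lambda,\Gamma)=\Tr\big[2\Lambda^T\Gamma^{-1}\Lambda C+\Lambda\big],\qquad
C=\int_0^\infty e^{t\Lambda}\Gamma e^{t\Lambda^T}dt ,
\label{eq:sigma}
\end{equation}
and $\Lambda C+C\Lambda^T=-\Gamma$. Since $\sigma$ does not change when $\Gamma$ is multiplied by a constant, the least entropy production at contrast $K$ is
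\begin{equation}
\sigma_K(\Lambda)=\min\{\sigma(\Lambda,\Gamma):\ 1\le\Gamma\le K\}.
\end{equation}
Arbitrary inhomogeneities and spatial correlations of the noise are allowed.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm and $*$ for the adjoint. Our assumption on the drift is
\begin{equation}
\|1+\Lambda\|\le g<1 .
\label{eq:hyp}
\end{equation}
Up to the unit of time, this says that $\Lambda$ is bounded and negative definite, as required in Ref.~\cite{LGS}. Indeed $\|\Lambda\|\le b$ and $\Lambda+\Lambda^T\le-2a<0$ imply $\|1+a\Lambda/b^2\|^2\le1-a^2/b^2$, and $\sigma$ is homogeneous of degree one in $\Lambda$.

Let $X_z=\Lambda-z$, and let $s_1(z),\dots,s_n(z)$ be its singular values. Let $D$ be the closed disc with centre $-1$ and radius $r=(1+g)/2$, and let $\omega$ be the uniform probability measure on $D$. For $0<\eps\le(1-g)/2$ we define
\begin{equation}
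N(\eps)=\int\rho(z)\sum_{j=1}^n\log_+\frac{\eps}{s_j(z)}\,d^2z,\qquad
\rho(z)=\frac{\Delta F(z)}{2\pi}=\frac{|z|^2}{\pi|\re z|^3},
\label{eq:N}
\end{equation}
where $\log_+=\max(\log,0)$. The integrand vanishes outside the $\eps$-pseudospectrum, which lies in $D$ because $s_j(z)\ge|z+1|-g$. We also define the noise
\begin{equation}
\Gamma_\eps=\int G_z\,d\omega(z),\qquad G_z=\big(X_z^*X_z+\eps^2\big)^{-1}.
\label{eq:noise}
\end{equation}
This matrix is real, since $\overline{G_z}=G_{\bar z}$. On $D$ we have $\|X_z\|\le2$, so $1/5\le\Gamma_\eps\le\eps^{-2}$ and the contrast of $\Gamma_\eps$ is at most $5/\eps^2$.

\medskip\noindent
\textbf{Theorem 1.} \emph{For every $0<g<1$ there are constants $c$ and $K_0$ with the following property. For every $n$, every real $n\times n$ matrix $\Lambda$ satisfying Eq.~\eqref{eq:hyp} and every $K\ge K_0$,}
\begin{align}
\sigma_K(\Lambda)&\ \ge\ \ssp+N(K^{-1/2})-c\,n\,\frac{\log\log K}{\log K},
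\label{eq:lower}\\
\sigma_K(\Lambda)\ \le\ \sigma\big(\Lambda,\Gamma_{\sqrt{5/K}}\big)&\ \le\ \ssp+N(K^{-1/2})+\frac{c\,n}{(\log\log K)^{1/10}}.
\label{eq:upper}
\end{align}

Thus $\sigma_K=\ssp+N(K^{-1/2})+o(n)$ whenever $K\to\infty$, with no relation required between $K$ and $n$. We shall see that $N$ can be extensive even when $K$ is exponential in $n$.

We close this section with some facts needed for both bounds. Until the end of Sec.~\ref{sec:upper}, the constants in $O(\cdot)$ depend only on $g$. Fix a smooth, compactly supported function $\phi$ equal to $F$ near $D$. From $\phi(\lambda)=\frac1{2\pi}\int\Delta\phi(z)\log|\lambda-z|\,d^2z$ and $\prod_js_j(z)=\prod_j|\lambda_j-z|$ we obtain
\begin{equation}
\ssp+N(\eps)=\frac1{2\pi}\int\Delta\phi(z)\,\Phi_\eps(z)\,d^2z,\qquad
\Phi_\eps(z)=\sum_j\log\max\big(s_j(z),\eps\big).
\label{eq:potential}
\end{equation}
The same product formula gives $\int_D\sum_j\log(2/s_j)\,d^2z=O(n)$, and every term of this sum is nonnegative. Hence $\int_D\#\{j:s_j(z)\le t\}\,d^2z=O(n/\log(2/t))$ for $t\le1$. With $R=\log(1/\eps)$, it follows that for $A\ge1$
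\begin{equation}
0\le N(\eps)-N(\eps/A)=O\Big(\frac{n\log A}{R}\Big),\qquad
\int_D\eps^2\Tr G_z\,d^2z=O\Big(\frac nR\Big).
\label{eq:count}
\end{equation}
For the second estimate, bound $\eps^2/(s^2+\eps^2)$ by $1$ if $s\le\sqrt\eps$ and by $\eps$ otherwise.

\section{Lower bound from a random perturbation}
\label{sec:lower}

Let $1\le\Gamma\le K$. We first pass to coordinates in which the stationary covariance is the identity, so that the drift becomes $L=C^{-1/2}\Lambda C^{1/2}$. By Eq.~\eqref{eq:hyp} the singular values of $e^{t\Lambda}$ lie between $e^{-(1+g)t}$ and $e^{-(1-g)t}$. Therefore $1/(1+g)\le2C\le K/(1-g)$, and the ordered singular values satisfy
\begin{equation}
s_j(L-z)\le A\,s_j(z),\qquad A=\sqrt{K(1+g)/(1-g)}.
\label{eq:distort}
\end{equation}
This is the only place where the bound on the contrast enters.

Write $L=-S+iH$ with $S$ and $H$ Hermitian. The Lyapunov equation gives $2S=C^{-1/2}\Gamma C^{-1/2}>0$, and Eq.~\eqref{eq:sigma} becomes
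\[
\sigma=\Tr[L^*S^{-1}L-S]=\Tr[HS^{-1}H].
\]
By the Cauchy--Schwarz inequality, $\langle e,He\rangle^2\le\langle e,Se\rangle\langle e,HS^{-1}He\rangle$. Hence, for every orthonormal basis of $\mathbb C^n$,
\begin{equation}
\sigma\ge\sum_jF(\langle e_j,Le_j\rangle).
\label{eq:basis}
\end{equation}
A basis in which $L$ is triangular gives back Eq.~\eqref{eq:NKI}. We use instead a basis in which $L+\delta U$ is triangular, where $U$ is a Haar-distributed unitary matrix and $0<\delta<1$. The eigenvalues $\lambda_j^U$ of $L+\delta U$ then satisfy $|\lambda_j^U-\langle e_j,Le_j\rangle|\le\delta$.

The function $F$ is convex on the left half-plane. Let $\tilde F$ be the supremum of its tangent planes at points of $D$. Then $\tilde F$ is convex and $O(1)$-Lipschitz on $\mathbb C$, equals $F$ on $D$, and is at most $F$ on the left half-plane. Averaging Eq.~\eqref{eq:basis} over $U$ gives
\begin{equation}
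\sigma\ge\mathbb E\sum_j\tilde F(\lambda_j^U)-O(n\delta).
\label{eq:perturbed}
\end{equation}

The displacement of the eigenvalues is described by
\[
V(z)=\mathbb E\log|\det(L+\delta U-z)|-\log|\det(L-z)|.
\]
The law of $U$ is invariant under multiplication by a phase. Jensen's formula in this phase shows that $V\ge0$, and that $V=0$ for $|z|>\|L\|+\delta$. For any smooth $\psi$ we therefore have $\mathbb E\sum_j\psi(\lambda_j^U)-\sum_j\psi(\lambda_j)=\frac1{2\pi}\int V\Delta\psi$. Take for $\psi$ a mollification of $\tilde F$, so that $\Delta\psi\ge0$, and discard the integral outside $D$. Removing the mollification, Fatou's lemma gives
\begin{equation}
\mathbb E\sum_j\tilde F(\lambda_j^U)\ge\ssp+\int_D\rho\,V\,d^2z .
\label{eq:riesz}
\end{equation}

It remains to bound $V(z)$ from below. By invariance of the Haar measure we may replace $L-z$ by the diagonal matrix of its singular values $t_j=s_j(L-z)$. Let $I=\{j:t_j<\delta^2\}$ have $k\ge1$ elements, and let $U_I$ be the block of $U$ with rows and columns in $I$. Multiply the rows of $U$ in $I$ by one uniform phase and the other rows by a second, independent one. The mean of $\log|p|$ on the unit circle, for a polynomial $p$, is at least the log-modulus of its constant coefficient, and also of its leading coefficient. Keeping the constant coefficient in the second phase and then the leading one in the first, we get
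\begin{equation}
\mathbb E\log|\det(L+\delta U-z)|\ge\sum_{j\notin I}\log t_j+k\log\delta+\mathbb E\log|\det U_I| .
\label{eq:block}
\end{equation}
The block $U_I$ has the law of $Y_0(Y^*Y)^{-1/2}$, where $Y$ is an $n\times k$ standard complex Gaussian matrix and $Y_0$ consists of its first $k$ rows. By concavity $\mathbb E\log\det Y^*Y\le k\log n$. Moreover $|\det Y_0|^2$ is a product of Gamma variables with shapes $j=1,\dots,k$, whose mean logarithms are at least $\log(j/2)$. Using $k!\ge(k/e)^k$ and $\log(ex)\le x$, we find
\[
\mathbb E\log|\det U_I|\ge\frac k2\log\frac{k}{2en}
=k\log\delta-\frac k2\log\frac{2en\delta^2}{k}\ge k\log\delta-n\delta^2 .
\]
Together with Eqs.~\eqref{eq:block} and \eqref{eq:distort}, this yields
\[
V(z)\ge\sum_j\log_+\frac{\delta^2}{t_j}-n\delta^2\ge\sum_j\log_+\frac{\delta^2}{A\,s_j(z)}-n\delta^2 ,
\]
which also holds when $I$ is empty. Equations~\eqref{eq:perturbed} and \eqref{eq:riesz} now give $\sigma\ge\ssp+N(\delta^2/A)-O(n\delta)$. Choosing $\delta=1/\log K$ and using the first estimate of Eq.~\eqref{eq:count} proves Eq.~\eqref{eq:lower}.

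\section{Upper bound from the resolvent noise}
\label{sec:upper}

In this section $\Gamma=\Gamma_\eps$ with $\eps$ small. For $z\in\mathbb C$ we set
\[
q=\Gamma^{-1/2},\qquad B=q\Lambda q^{-1},\qquad v_z=qG_z^{1/2},\qquad h_z=v_zv_z^*,\qquad \beta^2=\frac1n\Tr q^2 .
\]
The definition of the noise says that $\int h_z\,d\omega=1$. Hence $d\mu=\Tr h_z\,d\omega$ is a measure of mass $n$ on $D$. Since $\|X_zG_z^{1/2}\|\le1$, we also have
\begin{equation}
\|(B-z)v_z\|_2=\|qX_zG_z^{1/2}\|_2\le\beta\sqrt n .
\label{eq:quasi}
\end{equation}
If $\beta$ is small, the columns of $v_z$ are thus approximate eigenvectors of $B$ which resolve the identity. They will take the place of the Fourier modes in Eq.~\eqref{eq:LGS}. We show in turn that $\beta$ is small, that $\sigma$ is at most about $\int F\,d\mu$, and that this integral is at most about $\ssp+N(\eps)$.

\medskip\noindent
\emph{Smallness of $\beta$.} For $0<u\le1$, dropping the index $z$, let
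\[
b=(X^*X+\eps^2+uq^2)^{-1},\qquad a=1-XbX^*\ge0 .
\]
Since $\partial_{\bar z}b=bXb$, we have $\partial_{\bar z}(bX^*)=-ba$. At infinity $bX^*\sim-1/z$, so Stokes' theorem gives
\[
\int_{\mathbb C}ba\,d^2z=\pi\cdot1 .
\]
This is a matrix version of the normalization of the regularized Brown measure~\cite{BSS}. Multiply it by $q$, take the trace, and apply the Cauchy--Schwarz inequality to $\Tr[qba]=\Tr[(a^{1/2}qb^{1/2})(b^{1/2}a^{1/2})]$. Since $\int\Tr[ba]\,d^2z=\pi n$, we obtain
\begin{equation}
\frac\pi n(\Tr q)^2\le\int_{\mathbb C}\Tr[qbq\,a]\,d^2z .
\label{eq:CS}
\end{equation}
From $b=G^{1/2}(1+uv^*v)^{-1}G^{1/2}$ we find
\[
qbq=\frac{h}{1+uh},\qquad
a=(1-XGX^*)+XG^{1/2}\,\frac{uv^*v}{1+uv^*v}\,G^{1/2}X^* .
\]
The first term of $a$ is positive and has trace $\eps^2\Tr G$. The ordered eigenvalues of the second are at most those of $uh/(1+uh)$, because $XG^{1/2}$ is a contraction and $v^*v$ has the spectrum of $h$. Von Neumann's trace inequality then gives
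\[
\Tr[qbq\,a]\le\min\big(u^{-1},\|h\|\big)\,\eps^2\Tr G+\Tr\frac{uh^2}{(1+uh)^2}.
\]
Outside $D$ we have $\|h\|\le5\|G\|\le5(|z+1|-g)^{-2}$, so this region contributes $O(n(\eps^2+u))$ to Eq.~\eqref{eq:CS}. Inside $D$ we use Eq.~\eqref{eq:count}. The result is
\[
\frac\pi n(\Tr q)^2\le O\Big(\frac{n}{uR}+n\eps^2+nu\Big)+\int_D\Tr\frac{uh^2}{(1+uh)^2}\,d^2z .
\]
We now integrate with respect to $du/u$ over $[1/R,1]$. The left side is multiplied by $\log R$. The right side gives only $O(n)$, because $\int_0^\infty h^2(1+uh)^{-2}du=h$ and $\int\Tr h\,d\omega=n$. Thus $\Tr q=O(n/\sqrt{\log R})$, and since $q\le\sqrt5$,
\begin{equation}
\beta^2=O\big((\log R)^{-1/2}\big).
\label{eq:beta}
\end{equation}

\medskip\noindent
\emph{Entropy production as an integral over approximate modes.} Let $p$ be holomorphic near $D$. For $z\in D$ we have $p(\Lambda)=p(z)+p[z]X_z$, where
\begin{equation}
p[z]=\int_0^1p'(z+yX_z)\,dy,\qquad \|1+z+yX_z\|\le r-y(r-g).
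\label{eq:divided}
\end{equation}
Hence $p(B)v_z=p(z)v_z+q\,p[z]X_zG_z^{1/2}$. The last term has Frobenius norm at most $\beta\sqrt n\,M_p$, with $M_p=\sup_D\|p[z]\|$. The resolution of the identity gives $\|p(B)\|_2^2=\int\|p(B)v_z\|_2^2\,d\omega$ and $\Tr p(\Lambda)=\int\Tr[p(B)v_zv_z^*]\,d\omega$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}
\|p(B)\|_2\le\Big(\int|p|^2d\mu\Big)^{1/2}+\beta\sqrt n\,M_p,\qquad
\Big|\Tr p(\Lambda)-\int p\,d\mu\Big|\le\beta n\,M_p .
\label{eq:calculus}
\end{equation}
In terms of $B$, Eq.~\eqref{eq:sigma} reads $\sigma=2\int_0^\infty\|Be^{tB}\|_2^2\,dt+\Tr\Lambda$. For $p(z)=ze^{tz}$ we have $|p|\le2e^{-(1-r)t}$ on $D$, and Eq.~\eqref{eq:divided} gives $M_p\le(1+2t)e^{-(1-r)t}$. Moreover $2\int_0^\infty|ze^{tz}|^2dt+\re z=F(z)$. Applying the first inequality of Eq.~\eqref{eq:calculus} to this $p$ and the second to $p(z)=z$, we get
\begin{equation}
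\sigma(\Lambda,\Gamma_\eps)\le\int F\,d\mu+O(\beta n).
\label{eq:modes}
\end{equation}

\medskip\noindent
\emph{Comparison of the potentials.} Let $\Psi(w)=\int\log|z-w|\,d\mu(z)$. By Eq.~\eqref{eq:potential},
\begin{equation}
\int F\,d\mu-\ssp-N(\eps)=\frac1{2\pi}\int\Delta\phi(w)\,\big[\Psi(w)-\Phi_\eps(w)\big]\,d^2w .
\label{eq:difference}
\end{equation}
For $w\notin D$ we have $\Phi_\eps(w)=\log|\det X_w|$. We apply the second inequality of Eq.~\eqref{eq:calculus} to a branch of $p(z)=\log(w-z)$. By Eq.~\eqref{eq:divided},
\[
|\Psi(w)-\Phi_\eps(w)|\le\beta n\int_0^1\frac{dy}{|w+1|-r+y(r-g)} .
\]
This bound diverges only logarithmically at the boundary of $D$, so the exterior of $D$ contributes $O(\beta n)$ to Eq.~\eqref{eq:difference}.

For $w\in D$ the weight $\Delta\phi$ is positive and bounded, so an upper bound on $\Psi$ suffices. For each unit vector $e$, the measure $\langle e,h_ze\rangle\,d\omega$ is a probability. Jensen's inequality in an eigenbasis of the matrix $\int|z-w|^2h_z\,d\omega$ therefore gives
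\[
2\Psi(w)\le\log\det\int|z-w|^2h_z\,d\omega(z).
\]
Put $\theta=\beta^{2/5}$. Since $z-w=X_w-X_z$ and $X_zG_zX_z^*\le1$, we have
\[
|z-w|^2G_z\le(1+\theta)\big(X_wG_zX_w^*+\theta^{-1}\big).
\]
We integrate in $z$ and use $\det(X\Gamma X^*+\theta^{-1})=\det\Gamma\,\det(X^*X+\theta^{-1}q^2)$. This gives
\begin{align}
2\Psi(w)&\le n\theta+\log\det\big(X_w^*X_w+\eps^2+\theta^{-1}q^2\big)\nonumber\\
&=n\theta+\log\det\big(X_w^*X_w+\eps^2\big)+\log\det(1+h_w/\theta)\nonumber\\
&\le n\theta+2\Phi_\eps(w)+2\eps^2\Tr G_w+\log\det(1+h_w/\theta).
\label{eq:inside}
\end{align}
In the last line we used $\log(s^2+\eps^2)\le2\log\max(s,\eps)+2\eps^2/(s^2+\eps^2)$.

The last determinant is small on average because modes with different $z$ are nearly orthogonal. To prove it, let $Z=\int zh_z\,d\omega$. Expanding the squares and using Eq.~\eqref{eq:quasi},
\[
\frac12\iint|z-w|^2\Tr[h_zh_w]\,d\omega\,d\omega=\int|z|^2d\mu-\|Z\|_2^2
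=\int\|(B-z)v_z\|_2^2\,d\omega-\|B-Z\|_2^2\le\beta^2n .
\]
Let $P_w=\int_{|z-w|<\theta^{3/2}}h_z\,d\omega(z)$, so that $0\le P_w\le1$. Since $r\ge1/2$ and $\beta^2=\theta^5$,
\[
\int\Tr P_w\,d\omega\le4n\theta^3,\qquad \int\Tr[h_w(1-P_w)]\,d\omega\le2n\theta^2 .
\]
Split $h=h^{1/2}Ph^{1/2}+h^{1/2}(1-P)h^{1/2}$. By the concavity of $\log\det$ and the inequality $\log(1+x)\le\sqrt x$,
\[
\log\det(1+h/\theta)\le\theta^{-1/2}\Tr\big[(h^{1/2}Ph^{1/2})^{1/2}\big]+\theta^{-1}\Tr[h(1-P)] .
\]
The first trace on the right is the trace norm of $P^{1/2}h^{1/2}$, which is at most $(\Tr P\,\Tr h)^{1/2}$. Integrating and using the Cauchy--Schwarz inequality once more, we find $\int\log\det(1+h_w/\theta)\,d\omega\le4n\theta$.

By Eqs.~\eqref{eq:inside} and \eqref{eq:count}, the disc $D$ thus contributes at most $O(n\theta+n/R)$ to Eq.~\eqref{eq:difference}. With Eqs.~\eqref{eq:modes} and \eqref{eq:beta} we conclude that
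\[
\sigma(\Lambda,\Gamma_\eps)\le\ssp+N(\eps)+O\big(n(\log R)^{-1/10}\big).
\]
Taking $\eps=\sqrt{5/K}$, and replacing $N(\eps)$ by $N(K^{-1/2})$ by means of Eq.~\eqref{eq:count}, gives Eq.~\eqref{eq:upper}. This completes the proof of Theorem~1.

\section{Least entropy production in the bulk: an explicit formula}
\label{sec:bulk}

We now consider translation invariant couplings in a region with open boundaries. Let $\Lambda_{xy}=\ell(x-y)$, with $\ell$ real and with $x,y$ in the cube $\{1,\dots,m\}^d$, so that $n=m^d$. We assume that $\lambda_{\bf k}=\sum_x\ell(x)e^{i{\bf k}\cdot x}$ has negative real part for all ${\bf k}$. The density corresponding to Eq.~\eqref{eq:LGS} is
\[
\bar\sigma_0=\int_{[0,2\pi]^d}F(\lambda_{\bf k})\,\frac{d{\bf k}}{(2\pi)^d}.
\]
The statements below are unaffected by a change in the unit of time. In the proofs we may therefore assume $|1+\lambda_{\bf k}|\le g<1$, which implies Eq.~\eqref{eq:hyp} for every $m$. Constants may now depend on $\ell$.

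\medskip\noindent
\textbf{Corollary.} \emph{Let $\ell$ have finite range and let $\re\lambda_{\bf k}<0$ for all ${\bf k}$. If $m\to\infty$ and $K\to\infty$ with $\log K=o(m)$, then $\sigma_K/n\to\bar\sigma_0$.}

\medskip
To prove it, let $\Lambda'$ be the drift with periodic boundary conditions. It is normal, so for it $N(\eps)=O(n\eps^2)$, while $\ssp/n$ is a Riemann sum for $\bar\sigma_0$. The matrix $\Lambda-\Lambda'$ has rank $O(m^{d-1})$. By interlacing of singular values, the functions $\Phi_\eps$ of the two drifts differ by $O(m^{d-1}\log(1/\eps))$ on the support of $\phi$. For $\eps=K^{-1/2}$ this is $o(n)$, and the claim follows from Eq.~\eqref{eq:potential} and Theorem~1.

Since $\sigma_K$ is nonincreasing in $K$, no noise of subexponential contrast brings the density below $\bar\sigma_0$. For $d=1$ we can also solve the exponential regime. Let $\lambda(\zeta)=\sum_x\ell(x)\zeta^x$ and
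\[
J_z(t)=\int_0^{2\pi}\log\big|\lambda(e^{t+ik})-z\big|\,\frac{dk}{2\pi}.
\]
By Jensen's formula $J_z$ is convex and piecewise linear. Its slope is the winding number $\nu_z(t)$ of the curve $k\mapsto\lambda(e^{t+ik})$ around $z$.

\medskip\noindent
\textbf{Theorem 2.} \emph{Let $d=1$ and $\sum_x|\ell(x)|e^{\kappa_0|x|}<\infty$. Assume that $\lambda$ is not constant and that $\re\lambda<0$ on the unit circle. For $0<\kappa<\kappa_0$ and $K=e^{2\kappa n}$,}
\begin{equation}
\lim_{n\to\infty}\frac{\sigma_K}{n}=\bar\sigma(\kappa)
=\bar\sigma_0-\frac1\pi\int\frac{|z|^2}{|\re z|^3}\Big[J_z(0)-\min_{|t|\le\kappa}J_z(t)\Big]d^2z .
\label{eq:chain}
\end{equation}

The bracket vanishes wherever $\nu_z(0)=0$, so the integral extends over a compact part of the left half-plane. For kernels of finite range, or with Gaussian decay, all $\kappa>0$ are allowed. The use of the tilted curves goes back to Schmidt and Spitzer~\cite{SS}, and appears in physics as the imaginary gauge transformation~\cite{HN}. Basak~\cite{Basak} has treated the related problem of the spectrum of banded Toeplitz matrices under exponentially small random perturbations.

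For the proof, let $T_n(a)=(a_{x-y})$ be the Toeplitz matrix of a symbol $a(\zeta)=\sum_x a_x\zeta^x$ with summable coefficients. We use two classical results~\cite{BS}. The Avram--Parter theorem states that the mean of $\psi$ over the singular values of $T_n(a)$ tends to $\int\psi(|a(e^{ik})|)\,dk/2\pi$, for continuous $\psi$. Szeg\H{o}'s theorem states that $n^{-1}\log|\det T_n(a)|\to\int\log|a(e^{ik})|\,dk/2\pi$ if $a$ has no zeros on the unit circle and has winding number zero. Note that conjugation by $\operatorname{diag}(e^{tx})$ changes the symbol $a(\zeta)$ into $a(e^t\zeta)$.

Let $\eps=e^{-\kappa n}$. We claim that for almost every $z$
\begin{equation}
n^{-1}\Phi_\eps(z)\longrightarrow\min_{|t|\le\kappa}J_z(t).
\label{eq:claim}
\end{equation}
For the upper bound, fix $|t|<\kappa$ and $\delta>0$. The conjugated matrix has the same determinant as $X_z$ and has singular values $s_j^t\le e^{|t|n}s_j$. For large $n$ we thus have $\log_+(\eps/s_j)\le\log_+(\delta/s_j^t)$. Summing and adding $\log|\det X_z|$ gives $\Phi_\eps\le\sum_j\log\max(s_j^t,\delta)$. The Avram--Parter theorem, followed by $\delta\to0$, yields $\limsup n^{-1}\Phi_\eps\le J_z(t)$. By continuity the same holds for $|t|\le\kappa$.

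For the lower bound, take $|t|\le\kappa$ such that the tilted curve avoids $z$, and let $\nu=\nu_z(t)$. The matrix $T_{n-|\nu|}(\zeta^{-\nu}(\lambda-z))$ is a submatrix of $X_z$. The modulus of its determinant is at most the product of the $n-|\nu|$ largest singular values of $X_z$, hence at most $\eps^{-|\nu|}e^{\Phi_\eps}$. After conjugation by $\operatorname{diag}(e^{tx})$ its symbol has winding number zero, and Szeg\H{o}'s theorem gives
\[
\liminf n^{-1}\Phi_\eps(z)\ge J_z(t)-\nu t-|\nu|\kappa .
\]
It suffices to find $t$ for which the last two terms cancel. We may assume that $z$ is not on the two curves with $t=\pm\kappa$. If $\nu_z(\kappa)\le0$ we take $t=\kappa$, and if $\nu_z(-\kappa)\ge0$ we take $t=-\kappa$. Otherwise $\nu_z$ passes from negative to positive values, and we must check that it does not skip zero.

Let $e_0$ be the greatest common divisor of the $x\ne0$ with $\ell(x)\neq0$. Then $\lambda$ is a function of $\zeta^{e_0}$, and $\nu_z$ takes values in $e_0\mathbb Z$. Its jump at $t$ is the number of roots of $\lambda(\zeta)=z$ with $|\zeta|=e^t$. Except for countably many $z$, these roots are simple and are given by countably many local inverse branches of $\lambda$, each defined on a disc. If two branches have equal moduli on a set of positive area, their ratio is a constant $\alpha$ of modulus one. Then $\lambda(\alpha\zeta)\equiv\lambda(\zeta)$, and so $\alpha^{e_0}=1$. For almost every $z$ all the jumps therefore equal $e_0$, and zero is not skipped. This proves Eq.~\eqref{eq:claim}.

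On the support of $\phi$ we have $n^{-1}\sum_j\log|\lambda_j-z|\le n^{-1}\Phi_\eps(z)\le O(1)$. The functions $n^{-1}\Phi_\eps$ are thus bounded in $L^2$ there, and we can pass to the limit in Eq.~\eqref{eq:potential}. By Theorem~1,
\begin{equation}
\lim_{n\to\infty}\frac{\sigma_K}{n}=\frac1{2\pi}\int\Delta\phi(z)\min_{|t|\le\kappa}J_z(t)\,d^2z .
\label{eq:chain2}
\end{equation}
Since $\bar\sigma_0=\frac1{2\pi}\int\Delta\phi\,J_z(0)\,d^2z$ and $\nu_z(0)=0$ outside $D$, this is Eq.~\eqref{eq:chain}, and Theorem~2 is proved.

When a single $t$ minimizes $J_z$ for all $z$, and the tilted curve lies in $D$, Eq.~\eqref{eq:chain2} is just the mean of $F$ along that curve. For the directed chain, $\lambda=-1+g\zeta$, the minimizer is $t=-\kappa$ and
\[
\bar\sigma(\kappa)=1-\sqrt{1-g^2e^{-2\kappa}} .
\]
This joins the white noise value of Refs.~\cite{GL,CGN} to the spectral bound $\ssp=0$. Next take $\lambda=-1+w(e^{\chi}\zeta+e^{-\chi}\zeta^{-1})$, with $w,\chi>0$ and $2w\cosh\chi<1$. Here $J_z$ is symmetric about $t=-\chi$, so the minimizer is $t=-\min(\chi,\kappa)$ and
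\[
\bar\sigma(\kappa)=\tanh^2\!\chi'\,\Big(1-\sqrt{1-4w^2\cosh^2\!\chi'}\Big),\qquad \chi'=\max(\chi-\kappa,0).
\]
The least density vanishes exactly for $\kappa\ge\chi$.

For a general kernel the minimizer depends on $z$, but the initial decrease still has a simple form. By convexity, the bracket in Eq.~\eqref{eq:chain} divided by $\kappa$ increases to $|\nu_z(0)|$ as $\kappa\downarrow0$, for almost every $z$. Hence
\begin{equation}
\lim_{\kappa\downarrow0}\frac{\bar\sigma_0-\bar\sigma(\kappa)}{\kappa}
=\frac1\pi\int\frac{|z|^2}{|\re z|^3}\,|\nu_z(0)|\,d^2z .
\end{equation}
It follows that $\bar\sigma(\kappa)<\bar\sigma_0$ if and only if the curve of the Fourier eigenvalues has nonzero winding number around some point.

\section{Conclusions}
\label{sec:concl}

We have asked how much of the irreversibility of the linearized Amari model can be removed by the choice of the noise. For a bounded, negative definite drift on a lattice, the part which survives at large contrast $K$ is $\ssp+N(K^{-1/2})$, up to a vanishing error per site, and the noise of Eq.~\eqref{eq:noise} achieves it. The first term depends only on the eigenvalues, and cutting a single synapse can change it by an extensive amount. The sum of the two terms then changes only by $O(\log K)$, by the interlacing argument of Sec.~\ref{sec:bulk}. This gives a further meaning to the periodic formula of Ref.~\cite{LGS}: for couplings of finite range it is also the least density in an open cube, among all noises of large but subexponential contrast.

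Some limitations should be kept in mind. The noise is additive, Gaussian and white in time, and the dynamics is linear. The error is estimated per site, so Theorem~1 concerns extensive entropy production and does not resolve the continuum limit of a fixed smooth kernel. The constants deteriorate as $g\to1$. The rate in Eq.~\eqref{eq:upper} is enough for thermodynamic limits but not for numerical estimates at moderate $K$, and we do not claim that it is optimal. Finally, in two or more dimensions Theorem~1 reduces the exponential regime to the exponentially small singular values of $\Lambda-z$, which we have not computed.

\end{document}
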